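# The Limits of First-Order Bounds in Batch Reinforcement Learning with Rewards

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We show that, from independent transitions, no learner attains a first-order bound in $1-v^\star$ for batch reinforcement learning with rewards.

   *Context:* Ayoub et al. (2025) prove such a bound for classification and state that it extends to batch reinforcement learning. Our counterexample satisfies the reward counterpart of every assumption in the cost theorem they refer to (Ayoub et al., 2024).

2. We determine the minimax sample complexity up to universal constants, jointly in $1-v^\star$, accuracy, horizon, concentrability and class size, for both trajectory and transition data.

   *Context:* To our knowledge, the dependence on $1-v^\star$ was not previously known for either kind of data. Our lower bounds need a concentrability coefficient of at least 72, and we make no claim about computational efficiency.

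## Abstract

Log-loss regression learns at rate $1/n$ in classification problems whose optimal return $v^\star$ is close to its ceiling of one. We determine how much of this speedup any method can retain in batch reinforcement learning. Suppose that returns lie in $[0,1]$, the horizon is $H$, the data have concentrability $C$, and the learner has a Bellman-complete class with $N$ functions per step. If $1-v^\star\le L$, then the number of trajectories needed for accuracy $\varepsilon$ is of order $\varepsilon^{-2}\log N$ times $C^\tau$, $C\tau^2$ or $C^2\tau$, according as $\tau\le1$, $1\le\tau\le C$ or $\tau\ge C$, where $\tau=H-\log_C(1/\max\{L,\varepsilon\})$. A near-maximal return thus removes only logarithmically many steps from the horizon, and the best coefficient in a first-order bound is of order $C^H$. With independent transitions it brings no benefit, even when $v^\star=1$. With costs, in contrast, first-order bounds hold with polynomial coefficients.

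## 1 Introduction

A first-order bound improves when the optimal policy is nearly perfect. Foster and Krishnamurthy (2021) showed that log-loss regression has such a bound in cost-sensitive classification and that squared-loss regression does not. Ayoub et al. (2024) carried the guarantee to batch reinforcement learning (RL) with costs, assuming that costs are nonnegative and total at most one along each trajectory. Related guarantees for distributional methods, which need stronger assumptions on the function class, are surveyed by Wang et al. (2024).

Ayoub et al. (2025) explain these results through the mean absolute error (MAE) and move from costs to rewards. For classification with $A$ actions and a realizable class $\mathcal F$, they bound the suboptimality of the log-loss policy by a constant multiple of

$$
\sqrt{\frac{(1-v^\star)A\log(|\mathcal F|/\delta)}{n}}+\frac{A\log(|\mathcal F|/\delta)}{n}. \tag{1}
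$$

They add, in their Section 3.1, that the proofs for costs can be adapted to give this bound in batch RL with rewards. They do not specify a normalization for that extension. We use the direct counterpart of the one for costs: rewards are nonnegative and total at most one.

In a one-step problem, $r\mapsto1-r$ turns rewards into costs. Over several steps the two settings differ. A state with zero cost-to-go has no variance, and its value reveals this. A state on a path that surely collects total reward one may have value $1/2$, because the other half has already been collected. Its value does not distinguish it from a state whose future is a fair coin flip.

We measure this difference exactly, up to universal constants. With independent transitions, the extension of (1) fails for every learner. With whole trajectories, the learner sees the reward collected so far and can sometimes certify that a state has low variance. We give a method that does so, and we construct problems in which such certificates appear with probability only about $C^{-h}$ after $h$ steps. The resulting bounds match.

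The closest lower bound is due to Xi and Xie (2026). They hide low-variance states among high-variance states of equal value to settle the worst-case horizon dependence of discounted batch RL. Their decision states have half the maximum value, and their theorem concerns independent transitions. We use the same kind of hiding, together with the random relabeling of states familiar from Foster et al. (2022) and Jia et al. (2024). Our construction must also make the optimal return maximal, keep every return below one, and hide the variance from a learner who sees the whole past.

## 2 Definitions

We first describe the problem and the two kinds of data, and then the method used for our upper bounds. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

### 2.1 Problem: Batch Reinforcement Learning with Rewards

Consider a Markov decision process (MDP) with horizon $H$, finite state spaces of arbitrary size, and a finite set of at least two actions. Given $(S_h,A_h)$, the pair $(R_h,S_{h+1})$ is drawn from an unknown kernel. Policies are Markov, and may be randomized and depend on the step. Write

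$$
v^\pi=\mathbb E_\pi\sum_{h=1}^HR_h,\qquad v^\star=\max_\pi v^\pi,\qquad \mathsf{Subopt}(\pi)=v^\star-v^\pi .
$$

Let $\pi^\star$, $Q_h^\star$ and $V_h^\star$ denote an optimal policy and the optimal value functions. The Bellman operator is

$$
(\mathcal T_hf)(s,a)=\mathbb E\big[R_h+\max_{a'}f(S_{h+1},a')\mid S_h=s,A_h=a\big].
$$

The data come from an unknown behavior policy $b$. The learner is given classes $\mathcal F_1,\dots,\mathcal F_H$ of $[0,1]$-valued functions of state and action, each of size at most $N$. We set $\mathcal F_{H+1}=\{0\}$.

**Assumption 1 (Bounded return).** Under every policy, almost surely, $R_h\ge0$ for all $h$ and $\sum_hR_h\le1$.

**Assumption 2 (Completeness).** $\mathcal T_hf\in\mathcal F_h$ for every $h$ and $f\in\mathcal F_{h+1}$.

**Assumption 3 (Concentrability).** For all $\pi,h,s,a$,
$$\mathbb P_\pi(S_h=s,A_h=a)\le C\,\mathbb P_b(S_h=s,A_h=a).$$

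Assumption 2 implies $Q_h^\star\in\mathcal F_h$, and Assumption 3 implies $C\ge2$.

### 2.2 Problem: Learning from Trajectories or Transitions

*Trajectory data* consist of $n$ independent episodes of $b$. *Transition data* consist of $n$ tuples $(S_h,A_h,R_h,S_{h+1})$ for each $h$, all independent, each distributed as step $h$ of an episode of $b$.

Fix $H,C,N$, an accuracy $\varepsilon$ and a number $L\in[0,1]$. Let $n_{\rm traj}$ be the least $n$ for which some learner, given trajectory data, achieves $\mathbb E\,\mathsf{Subopt}(\hat\pi)\le\varepsilon$ on every instance that satisfies Assumptions 1–3 and $1-v^\star\le L$. Define $n_{\rm trans}$ in the same way for transition data. Learners may randomize, may know all five parameters, and need not be value-based.

### 2.3 Solution: Regression That Tracks the Reward Collected

Let $G_h=\sum_{t<h}R_t$. For $g,g',q\in\mathcal F_h$, evaluated at $(S_h,A_h)$, consider the three *tests*

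$$
g-g',\qquad \operatorname{sign}(g-g'),\qquad \frac{g-g'}{|g-g'|+|1-G_h-q|},
$$

with $0/0=0$ throughout. Let $\Psi_h$ be the set of all such tests. With transition data $G_h$ is unavailable, and we omit the third kind.

Write $P_n$ for the average over the $n$ samples at step $h$. Starting from $\hat f_{H+1}=0$, set $Y_h=R_h+\max_a\hat f_{h+1}(S_{h+1},a)$ and

$$
\hat f_h\in\operatorname*{argmin}_{f\in\mathcal F_h}\ \max_{\psi\in\Psi_h}\ \frac{(P_nZ_{f,\psi})^2}{P_nZ_{f,\psi}^2+|P_nZ_{f,\psi}|},
\qquad Z_{f,\psi}=\tfrac12\,\psi\cdot\big(Y_h-f(S_h,A_h)\big). \tag{2}
$$

The output $\hat\pi$ is greedy with respect to $\hat f$. The method has no tuning parameters.

Sign tests for regression are due to Baraud and Maillard (2025), and Li et al. (2026) show that they give variance-adaptive MAE bounds. The min–max form also resembles the betting loss of Li and Jun (2025). The third test is the one specific to our problem. It gives more weight to samples whose collected and predicted rewards add up to nearly one.

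## 3 A Near-Maximal Return as a Shorter Horizon

Define

$$
\bar L=\max\{L,\varepsilon\},\qquad \tau=H-\log_C\frac1{\bar L},\qquad
\Phi(t)=\begin{cases}C^t,&t\le1,\\ Ct^2,&1\le t\le C,\\ C^2t,&t\ge C.\end{cases}
$$

Note that $C^\tau=\bar LC^H$ and that $\tau$ may be negative.

**Theorem 1.** *For all $H\ge2$, $C\ge72$, $N\ge2$, $L\in[0,1]$ and $0<\varepsilon\le2^{-10}$,*

$$
n_{\rm traj}\asymp\Phi(\tau)\,\frac{\log N}{\varepsilon^2}
\qquad\text{and}\qquad
n_{\rm trans}\asymp\Phi(H)\,\frac{\log N}{\varepsilon^2}.
$$

*Method (2) attains both rates.*

For example, suppose that $v^\star=1$. Trajectories permit a sample size proportional to $1/\varepsilon$ only once $\varepsilon\le C^{1-H}$, and transitions never do. This identifies the best possible version of (1).

**Corollary 2.** *Fix $H,C,N$ as in Theorem 1. Suppose that a learner satisfies, for all $n$ and all instances obeying Assumptions 1–3,*

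$$
\mathbb E\,\mathsf{Subopt}(\hat\pi)\le\sqrt{\frac{K_1(1-v^\star)\log N}{n}}+\frac{K_2\log N}{n}.
$$

*With trajectory data this forces $K_1\gtrsim C^H$ and $K_2\gtrsim C^H$, and both orders are attained. With transition data no finite $K_1,K_2$ exist.*

Both statements follow from Lemmas 3 and 5 below, and we derive them at the end of this section.

**Why the horizon enters exponentially.** The *slack*

$$
\lambda_h=1-G_h-Q_h^\star(S_h,A_h)
$$

bounds the conditional variance of $R_h+V^\star_{h+1}(S_{h+1})$, and its mean under $\pi^\star$ is $1-v^\star$. It thus plays the role that the cost-to-go plays in problems with costs. However, the slack depends on the history. The data cover states and actions within a factor $C$, but they cover histories only within a factor $C^h$.

### 3.1 Positive Results

Our analysis uses the slack on the first $H-m$ steps and ignores it on the last $m$. The method does not need to know $m$.

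**Lemma 3.** *Suppose that Assumptions 1–3 hold, with $H\ge1$ and $N\ge2$. Let $\rho=(\log N)/n$, let $B_m=C^{H-m}(1+m\sqrt C)\rho$ for $0\le m<H$, and let $B_H=0$. With trajectory data, method (2) satisfies, for every $m\in\{0,\dots,H\}$,*

$$
\mathbb E\,\mathsf{Subopt}(\hat\pi)\lesssim\sqrt{(1-v^\star)B_m}+B_m+\sqrt{Cm\min\{C,m\}\,\rho}.
$$

*With transition data the bound holds for $m=H$.*

The proof is in Appendix B. Like the analysis of Ayoub et al. (2025), it controls the MAE. For $H=1$, $m=0$ and $C=A$, the bound has the form of (1).

**Remark (When the reduction to costs works).** Suppose the learner knows functions $\phi_h$ with values in $[0,1]$ such that $\phi_1=1$, $\phi_{H+1}=0$, and $R_h+\phi_{h+1}(S_{h+1})\le\phi_h(S_h)$ on every transition. Potential-based shaping (Ng et al., 1999) then gives nonnegative costs $\phi_h(S_h)-R_h-\phi_{h+1}(S_{h+1})$ that sum to $1-\sum_hR_h$. The classes $\{\phi_h-f:f\in\mathcal F_h,\ f\le\phi_h\}$ are complete for these costs. This covers terminal-only rewards and rewards in $[0,1/H]$, and our negative results do not dispute the extension of (1) in those cases. In general, such a potential is information that the learner lacks.

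### 3.2 Negative Results

We begin with a small example in the setting of Ayoub et al. (2024). There, the MDP is discounted, costs are deterministic and nonnegative, and their discounted sum is at most one. The class $\mathcal F$ is realizable and closed under the Bellman operator. The data are $n$ independent transitions from a distribution that covers the state-action distribution of every policy at every step within a factor $C$. For fixed discount, $C$ and $|\mathcal F|$, their main theorem gives suboptimality $\tilde O(1/n)$ when the optimal cost is zero.

**Proposition 4.** *Fix a discount $\gamma\in(0,1)$, a sample size $n\ge1$ and any learner. There is an instance satisfying these conditions with rewards in place of costs, with two actions, $|\mathcal F|=2$, $C=24$ and $v^\star=1$, on which*

$$
\mathbb E\,\mathsf{Subopt}(\hat\pi)\ge\frac{\gamma^2}{48\sqrt n}.
$$

In this example, one initial action pays a reward and leads to quiet states. The other pays nothing and leads to noisy states with the same values. A single transition out of such a state does not reliably show which kind it is, but a trajectory does.

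To defeat trajectories, we spread the initial reward over many steps. Each missed installment may move the process to a noisy state, so only an episode that collects every installment is known to be quiet.

**Lemma 5.** *Under the conditions of Theorem 1, for every integer $1\le m\le H-1$,*

$$
n_{\rm traj}\gtrsim Cm\min\{C^{\tau-m},C,m\}\frac{\log N}{\varepsilon^2},
\qquad
n_{\rm trans}\gtrsim\Phi(H-1)\frac{\log N}{\varepsilon^2}.
$$

Proposition 4 and Lemma 5 are proved in Appendix C. We also show there that fitted $Q$-iteration, with any loss, needs $\gtrsim\Phi(H)\varepsilon^{-2}\log N$ samples even when given trajectories.

*Proof of Theorem 1.* For the trajectory upper bound, apply Lemma 3 with $m=0$ if $\tau\le1$, and with $m=\lceil\tau\rceil\le H$ otherwise. In both cases

$$
\bar LB_m\le C^{\tau-m}(1+m\sqrt C)\rho\le3\Phi(\tau)\rho,
\qquad Cm\min\{C,m\}\le4\Phi(\tau).
$$

Since $1-v^\star\le\bar L$ and $\varepsilon\le\bar L$, the expected gap is $\lesssim\sqrt{\Phi(\tau)\rho}+\Phi(\tau)\rho/\varepsilon$. It is at most $\varepsilon$ once $\Phi(\tau)\rho$ is a small enough constant times $\varepsilon^2$.

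For the trajectory lower bound, apply Lemma 5 with $m=1$ if $\tau<2$. If $\tau\ge2$, take $m=\lfloor\tau\rfloor-1$, so that $m\ge\tau/3$ and $C^{\tau-m}\ge C$.

For transitions, use Lemma 3 with $m=H$, Lemma 5, and $\Phi(H-1)\ge\Phi(H)/4$. ∎

*Proof of Corollary 2.* The assumed bound gives a sample complexity of at most $4K_1L\varepsilon^{-2}\log N+2K_2\varepsilon^{-1}\log N+1$. Compare this with Theorem 1 as $\varepsilon\to0$. The choice $L=0$ gives a contradiction for transitions, and gives $K_2\gtrsim C^H$ for trajectories. The choice $L=C^{-H}$ gives $K_1\gtrsim C^H$. Lemma 3 with $m=0$ attains these orders. ∎

## 4 Conclusion

We have determined how far the first-order guarantee for reward-sensitive classification extends to batch RL with bounded returns. A near-maximal return is worth $\log_C(1/\max\{1-v^\star,\varepsilon\})$ steps of horizon with trajectories, and nothing with independent transitions. No change of loss can improve this, because the lower bounds hold for all learners. First-order bounds with polynomial coefficients need more structure, such as a known ceiling on the reward available from each state. We leave open whether the rates of Theorem 1 can be attained efficiently with a regression oracle.

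## References

- A. Ayoub, K. Wang, V. Liu, S. Robertson, J. McInerney, D. Liang, N. Kallus and C. Szepesvári. Switching the loss reduces the cost in batch reinforcement learning. *ICML*, 2024.
- A. Ayoub, D. Szepesvári, A. Bakhtiari, C. Szepesvári and D. Schuurmans. Rectifying regression in reinforcement learning. arXiv:2510.00885, 2025.
- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Y. Baraud and G. Maillard. Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Preprint, 2025.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- D. J. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
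- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
- Y. Li, H. Han and K.-S. Jun. Sign betting for misspecified regression: Variance adaptivity and optimal approximation. arXiv:2610.20903, 2026.
- Y. Li and K.-S. Jun. Second-order bounds for [0,1]-valued regression via betting loss. arXiv:2507.12584, 2025.
- A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- K. Wang, N. Kallus and W. Sun. The central role of the loss function in reinforcement learning. arXiv:2409.12799, 2024.
- S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
- T. Xie and N. Jiang. $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.

---

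# Supplementary Materials

## A Additional Notation

The expectation $\mathbb E_\pi$ is over a fresh episode of $\pi$, with the dataset held fixed. In Appendix B, an unconditional $\mathbb E$ without subscript is over the dataset. We write $\|X\|=(\mathbb E_bX^2)^{1/2}$ and $[M]=\{1,\dots,M\}$. The history $(S_1,A_1,R_1,\dots,S_h,A_h)$ is denoted by $\mathcal H_h$. For method (2), define

$$
\hat V_h=\max_a\hat f_h(\cdot,a),\qquad \delta_h=\hat V_h-V_h^\star,\qquad e_h=\mathcal T_h\hat f_{h+1}-\hat f_h,\qquad \sigma_h^2=\operatorname{Var}(Y_h\mid\mathcal H_h).
$$

Functions with subscript $h$ are evaluated at $S_h$ or $(S_h,A_h)$. We have $|e_h|\le1$ by completeness, and $\sigma_h^2\le1$ because $Y_h\in[0,2]$.

For discrete distributions, let $\mathrm{Hel}^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. We use the standard facts that $\mathrm{TV}^2\le\mathrm{Hel}^2\le\chi^2$ and that $\mathrm{Hel}^2$ is subadditive over products.

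## B Proof of Lemma 3

By Lemma 6 in Appendix D, there are data-dependent numbers $\xi_h\ge0$ with $\mathbb E\xi_h\lesssim\rho$ such that

$$
|\mathbb E_b[\psi e_h]|\le\sqrt{\xi_h\,\mathbb E_b[\psi^2(\sigma_h^2+e_h^2)]}+\xi_h\qquad\text{for all }\psi\in\Psi_h. \tag{3}
$$

Completeness places $e_h$ and $\operatorname{sign}(e_h)$ in $\Psi_h$. The first of these tests gives $\|e_h\|^2\le\sqrt{2\xi_h}\|e_h\|+\xi_h$. Solving this inequality and then using the second test, we get

$$
\|e_h\|^2\le4\xi_h,\qquad \mathbb E_b|e_h|\le\sqrt{\xi_h\,\mathbb E_b\sigma_h^2}+3\xi_h. \tag{4}
$$

**Reduction to the MAE.** We use the telescoping argument of Xie and Jiang (2020). For any policy $\pi$,

$$
v^\pi-\mathbb E_\pi\hat V_1=\sum_h\mathbb E_\pi[\mathcal T_h\hat f_{h+1}-\hat V_h]\le\sum_h\mathbb E_\pi e_h,
$$

with equality for $\hat\pi$. Since $\mathbb E_\pi\hat V_1$ does not depend on $\pi$,

$$
\mathsf{Subopt}(\hat\pi)\le\sum_{h=1}^H\big(\mathbb E_{\pi^\star}|e_h|+\mathbb E_{\hat\pi}|e_h|\big). \tag{5}
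$$

Put $k=H-m$. We may assume $m\rho\le1$, since otherwise the lemma is trivial.

**The last $m$ steps.** Concentrability and (4) give $\mathbb E_\pi|e_h|\le2\sqrt{C\xi_h}$ for every $\pi$. These steps therefore contribute $\lesssim m\sqrt{C\rho}$ to the expectation of (5).

A second bound comes from a total variance argument in the style of Azar et al. (2013). Let $X_h=2-G_h-\hat V_h\in[0,2]$, so that $X_{h+1}=2-G_h-Y_h$. The mean of $X_{h+1}$ given $\mathcal H_h$ lies in $[0,2]$ and equals $2-G_h-\hat f_h-e_h\ge X_h-|e_h|$. Its square is thus at least $X_h^2-4|e_h|$, and

$$
\mathbb E_b\sigma_h^2\le\mathbb E_bX_{h+1}^2-\mathbb E_bX_h^2+4\,\mathbb E_b|e_h|.
$$

Write $\mathcal E=\sum_{h>k}\mathbb E_b|e_h|$ and $\Xi=\sum_{h>k}\xi_h$. Summing the last display, and using (4) and Cauchy–Schwarz, gives $\mathcal E\le\sqrt{\Xi(4+4\mathcal E)}+3\Xi$. Hence $\mathcal E\lesssim\sqrt\Xi+\Xi$.

The last $m$ steps contribute at most $2C\mathcal E$ to (5), which has expectation $\lesssim C\sqrt{m\rho}$. The smaller of our two bounds is $\sqrt{Cm\min\{C,m\}\rho}$. This proves the case $m=H$ for both kinds of data.

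**Properties of the slack.** Following any policy through step $h$ and then following $\pi^\star$ is again a policy. Assumption 1 therefore implies that

$$
\Lambda=1-G_{h+1}-V^\star_{h+1}\in[0,1]\quad\text{almost surely}.
$$

The mean of $\Lambda$ given $\mathcal H_h$ is $\lambda_h$, so $\lambda_h\ge0$. Since $Y_h=1-G_h-\Lambda+\delta_{h+1}$ and $\Lambda^2\le\Lambda$,

$$
\sigma_h^2\le2\lambda_h+2\,\mathbb E_b[\delta_{h+1}^2\mid\mathcal H_h]. \tag{6}
$$

Also $\mathbb E_\pi\lambda_h\le1-v^\pi$ for every $\pi$, because switching to $\pi^\star$ cannot lower the expected return.

To bound $\delta_{h+1}$, let $\tilde\pi$ follow $b$ through step $h$ and afterwards choose an action maximizing $|\hat f_t-Q_t^\star|$. Along $\tilde\pi$, for $t>h$,

$$
|\delta_t|\le|\hat f_t-Q_t^\star|\le|e_t|+\mathbb E_{\tilde\pi}\big[|\delta_{t+1}|\,\big|\,\mathcal H_t\big].
$$

Taking $L_2$ norms under $\tilde\pi$, iterating, and using concentrability and (4), we obtain

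$$
\|\delta_{h+1}\|\le\sum_{t>h}(\mathbb E_{\tilde\pi}e_t^2)^{1/2}\le2\sqrt C\sum_{t>h}\sqrt{\xi_t}. \tag{7}
$$

**The first $k$ steps.** Consider the following version of the triangular discrimination used by Foster and Krishnamurthy (2021):

$$
\Gamma_h=\mathbb E_b\frac{e_h^2}{|e_h|+\lambda_h}.
$$

Since $Q_h^\star\in\mathcal F_h$, the test $\psi=e_h/(|e_h|+\lambda_h)$ belongs to $\Psi_h$. It satisfies $\mathbb E_b[\psi e_h]=\Gamma_h$, $|\psi|\le1$ and $\psi^2(2\lambda_h+e_h^2)\le2\psi e_h$. By (3) and (6),

$$
\Gamma_h\le\sqrt{2\xi_h\Gamma_h}+\sqrt{2\xi_h}\,\|\delta_{h+1}\|+\xi_h.
$$

With (7), this yields $\Gamma_h\le4\xi_h+6\sqrt C\sum_{t>h}\sqrt{\xi_h\xi_t}$. Therefore

$$
\mathbb E\Gamma_h\lesssim\big(1+(H-h)\sqrt C\big)\rho. \tag{8}
$$

Apply Assumption 3 to the policy that follows $b$ before step $t$ and then plays $a$. This shows that $b_t(a\mid s)\ge1/C$ at every reachable state. The law of $\mathcal H_h$ under any policy thus has density at most $C^h$ with respect to its law under $b$. By Cauchy–Schwarz,

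$$
(\mathbb E_\pi|e_h|)^2\le\big(\mathbb E_\pi|e_h|+1-v^\pi\big)\,C^h\Gamma_h,
$$

and so $\mathbb E_\pi|e_h|\le\sqrt{(1-v^\pi)C^h\Gamma_h}+C^h\Gamma_h$.

Let $U=\sum_{h\le k}\sqrt{C^h\Gamma_h}$. The contribution of the first $k$ steps to (5) is at most

$$
2U\sqrt{1-v^\star+\mathsf{Subopt}(\hat\pi)}+2U^2\le2U\sqrt{1-v^\star}+4U^2+\tfrac12\mathsf{Subopt}(\hat\pi).
$$

By Minkowski's inequality, (8) and $C\ge2$,

$$
\sqrt{\mathbb EU^2}\lesssim\sum_{i\ge0}\sqrt{C^{k-i}\big(1+(m+i)\sqrt C\big)\rho}
\le\sqrt{B_m}\sum_{i\ge0}\sqrt{C^{-i}(1+i\sqrt C)}\lesssim\sqrt{B_m}.
$$

Moving $\frac12\mathsf{Subopt}(\hat\pi)$ to the left side of (5) and taking expectations completes the proof. ∎

## C Proof of the Negative Results

**Setup.** In both constructions, some states have a *type*, which we hide from the learner as follows. Let $J_h\ni0$ be the set of types in layer $h$. Take $M=8Hn^2$, and draw independent uniform bijections

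$$
\varphi_h:J_h\times[M]\to[\,|J_h|M\,].
$$

Each time a state of type $j$ is drawn in layer $h$, an index $i\in[M]$ is drawn uniformly, and the state displays the *label* $\varphi_h(j,i)$ in place of $j$. For fixed bijections, this is an ordinary finite MDP. A lower bound on average over the bijections implies the same bound for some fixed choice.

The *erased data* are the data with all labels deleted. Lemma 7 in Appendix D shows that it suffices to compare the laws of the erased data.

### C.1 Proof of Proposition 4

There is an initial state $s_0$ and one layer of middle states, with types 0 and 1 (so $M=8n^2$). There are also three payoff states, which pay $0$, $1/2$ and $1$ and then lead to an absorbing state $\bot$. The middle states and $\bot$ pay nothing. Let $\theta\in\{1,2\}$ and $\eta=1/(3\sqrt n)$.

1. At $s_0$, action 1 pays $1-\gamma^2/2$ and leads to type 0. Action 2 pays nothing and leads to type 1.
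2. Under action $\theta$, type 0 leads to payoff $1/2$, while type 1 leads to payoff $0$ or $1$ with equal probability.
3. At a middle state, the other action leads to payoff $0$ with probability $\eta$, and otherwise behaves like $\theta$.

All discounted returns lie in $[0,1]$, and $v^\star=1$. At every middle state, $Q^\star=\frac\gamma2(1-\eta\mathbf 1\{a\ne\theta\})$. Thus $Q^\star$ does not depend on the labeling, and $V^\star$ depends on neither the labeling nor $\theta$. Let $\mathcal F$ consist of the two possible functions $Q^\star$. The Bellman operator maps both to the true one, so $\mathcal F$ is realizable and complete.

To sample a state-action pair, choose uniformly among six groups: $s_0$, the middle layer, each payoff state, and $\bot$. Then choose a uniform state in that group and a uniform action. A middle pair has probability $1/(24M)$ in the data and at most $1/M$ under any policy. Every other pair has probability $1/12$ in the data. Hence $C=24$ is valid.

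An erased transition depends on $\theta$ only if it starts in the middle layer. Its payoff state then has law $P=(\frac14,\frac12,\frac14)$ under action $\theta$, and law $P'=(1-\eta)P+\eta(1,0,0)$ under the other action. Since $\chi^2(P'\|P)=3\eta^2$, the two laws of the erased data satisfy

$$
\mathrm{Hel}^2\le n\cdot\tfrac16\cdot3\eta^2<\tfrac1{16}.
$$

By Lemma 7, for one value of $\theta$, the learned policy errs at a random state of type 0 with expected probability at least $1/8$. Such an error costs $\gamma^2\eta/2$, and playing action 2 at $s_0$ costs more. The expected gap is therefore at least $\gamma^2\eta/16$. ∎

### C.2 Proof of Lemma 5

**Construction.** Put $k=H-m\ge1$ and $d=\lfloor\log_2N\rfloor$, and set

$$
\alpha=\frac L{8m},\qquad \eta=\frac{128\varepsilon}m,\qquad \beta=\frac{24}C,\qquad \kappa=\frac{\min\{1,C/m\}}{384}.
$$

Then $m(\alpha+\eta)\le1/4$, $\beta\le1/3$ and $\beta\kappa m\le1/16$. For $1\le t\le k$, define

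$$
z_t=\frac{2^{t-1}}{2^k-1},\qquad w_t=\frac{z_t}2,\qquad W_t=\sum_{j=1}^tw_j,
$$

and let $z_0=W_0=0$. We have

$$
W_k=\tfrac12,\qquad W_t\le2^{t-k-1},\qquad w_tz_t\ge\tfrac18\,4^{t-k}. \tag{9}
$$

The actions are $0,1,2$. A *live* state at step $h$ has a visible context $x\in[d]$, drawn uniformly and afresh at each step, and a hidden type $j\in\{0,\dots,\min(h-1,k)\}$. The initial type is 0. There is also an absorbing state $\bot$ that pays nothing. The unknown parameter is $\theta=(\theta_{h,x})_{h>k,\,x\in[d]}$, with entries in $\{1,2\}$.

*Steps $t\le k$.* Action 1 pays $w_t$ and keeps the type. Actions 0 and 2 pay nothing. They replace the type by $t$ with probability $w_t$, and otherwise keep it.

*Steps $h>k$.* Let $u_h=\frac12(1-\alpha)^{H-h}$, and note that $u_h\ge1/3$. To *fail* means to receive reward 0 and move to $\bot$. At a live state $(x,j)$, action $a$ has the following effect.

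1. The episode fails with probability $\alpha+\eta\mathbf 1\{a\ne\theta_{h,x}\}$.
2. If it has not failed, $j\ge1$ and $a\ne0$, then a lottery is played. With probability $\kappa z_j$ the episode fails. With probability $\kappa$ it receives $(1+z_j)u_h$ and moves to $\bot$.
3. In all remaining cases it continues. If $h<H$, it receives 0 and keeps its type. If $h=H$, it receives $1/2$.

*Behavior policy.* At step $t\le k$, the policy $b$ plays action 1 with probability $1/(C(1-W_{t-1}))\le2/C$ at type 0, and with probability $4/C$ at the other types. It splits the remaining probability equally. At live states with $h>k$, it plays actions 1 and 2 with probability $\beta$ each. At $\bot$ it is uniform.

**Bounded return.** An episode of type 0 at step $k+1$ collects at most $1/2+1/2$. An episode of type $j\ge1$ at that step has missed the reward $w_j$. It collects at most $(1-z_j)/2+(1+z_j)/2=1$.

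**Completeness.** If continuing is worth $u_h$, then so is the lottery, because

$$
\kappa(1+z_j)u_h+(1-\kappa-\kappa z_j)u_h=u_h.
$$

Backward induction gives, at live states,

$$
Q_h^\star=\big(1-\alpha-\eta\mathbf 1\{a\ne\theta_{h,x}\}\big)u_h\quad(h>k),
\qquad
Q_t^\star=w_t\mathbf 1\{a=1\}+\tfrac12-W_t+u_k\quad(t\le k),
$$

where $u_k=\frac12(1-\alpha)^m$. In particular, $v^\star=\frac12+u_k\ge1-L$.

These functions do not depend on the type. Let $\mathcal F_h$ be the set of functions $Q_h^\star$ as $\theta$ varies, so that $|\mathcal F_h|\le2^d\le N$. All members of $\mathcal F_{h+1}$ have the same maximum over actions. Hence $\mathcal T_h$ maps each of them to $Q_h^\star$.

**Concentrability.** Contexts and indices are uniform under every policy, so we only compare the probabilities of types.

Consider a step $t\le k+1$. Under any policy, type 0 has probability at least $1-W_{t-1}\ge1/2$, and a type $j$ with $1\le j<t$ has probability at most $w_j$. Under $b$, type $j$ has probability at least $(1-4/C)\,w_j(1-W_k)\ge w_j/4$. State probabilities are therefore covered within a factor 4.

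For $t\le k$, type 0 with action 1 has probability at least $1/C$ under $b$. In every other pair of type and action, the action has conditional probability at least $4/C$. Assumption 3 thus holds for $t\le k$.

In the last $m$ steps, an episode of $b$ of any type stays live with probability at least $1-m(\alpha+\eta+4\beta\kappa)\ge1/2$. Live states are covered within a factor 8, and live state-action pairs within a factor $8/\beta=C/3$. Summing over the pairs from which $\bot$ is first entered shows that $\bot$ is covered within a factor $C/3$. Its state-action pairs are then covered within a factor $C$.

**Reduction to testing.** Let $\mathrm{err}_{h,x}$ be the probability that $\hat\pi_h$ does not play $\theta_{h,x}$, averaged over the $M$ states with context $x$ and type 0. Under any policy, the episode is live and of type 0 at a step $h>k$ with probability at least $\frac12\cdot\frac34$. Each error at a live state has action gap $\eta u_h\ge\eta/3$. The identity $\mathsf{Subopt}(\pi)=\sum_h\mathbb E_\pi[V_h^\star-Q_h^\star]$ gives

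$$
\mathsf{Subopt}(\hat\pi)\ge\frac\eta{8d}\sum_{h>k}\sum_{x\in[d]}\mathrm{err}_{h,x}. \tag{10}
$$

We apply Assouad's method, with $\theta$ uniform. Suppose that changing any one entry of $\theta$ changes the law of the erased data by at most $1/16$ in $\mathrm{Hel}^2$. Lemma 7 then gives $\mathbb E\,\mathrm{err}_{h,x}\ge1/8$ for all $h,x$. By (10), the expected gap is at least $m\eta/64=2\varepsilon$. It remains to find the sample sizes for which this supposition holds.

**Information in one trajectory.** Change the entry $\theta_{h,x}$. Factor the law of an erased episode into three parts: the history through $A_h$, whether the episode fails at step $h$, and the remainder given both.

The first factor does not change. Neither does the third. After a failure the episode stays at $\bot$. Given no failure, the probability of surviving item 1 is the same for all types and outcomes, so it cancels on conditioning.

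The second factor changes only if the state at step $h$ is live, its context is $x$, and $A_h\in\{1,2\}$. Let $\bar z$ be the conditional mean of $z_j$ given the erased history, where $j$ is the current type. The two failure probabilities are

$$
p=\alpha+(1-\alpha)\kappa\bar z,\qquad p'=\alpha+\eta+(1-\alpha-\eta)\kappa\bar z.
$$

They satisfy $0\le p'-p\le\eta$ and $\max\{\alpha+\eta,\kappa\bar z\}\le p'\le1/2$. The squared Hellinger distance between the two Bernoulli laws is at most $\eta^2/p'+\eta^2/(1-p)\le2\eta^2/p'$. At a live state, the context and action at step $h$ are independent of the past and of the type. So for one episode,

$$
\mathrm{Hel}^2\le\frac{4\beta\eta^2}d\;\mathbb E_b\left[\frac{\mathbf 1\{\text{live at }h\}}{\max\{\alpha+\eta,\ \kappa\bar z\}}\right]. \tag{11}
$$

Let $T$ be the last step $t\le k$ with $A_t\ne1$, and set $T=0$ if there is none. When $T=0$, the type remains 0 throughout. By (9), $\sum_{t\le k}W_{t-1}\le1/2$, so

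$$
\mathbb P_b(T=0)=\prod_{t=1}^k\frac1{C(1-W_{t-1})}\le2C^{-k}. \tag{12}
$$

Now suppose that $T=t\ge1$. Just after step $t$, type $t$ has posterior probability exactly $w_t$. The later actions through step $k$ all equal 1, and no type makes this more likely than type $t$ does. The posterior probability of type $t$ after step $k$ is therefore at least $w_t$.

Let $J$ count the steps strictly between $k$ and $h$ at which action 1 or 2 was played. The likelihood of remaining live through these steps depends on the type only through a factor in $[(1-2\kappa)^J,1]$. It follows that

$$
\bar z\ge w_tz_t(1-2\kappa)^J.
$$

Each live step increases $J$ with probability $2\beta$, so

$$
\mathbb E_b\big[\mathbf 1\{\text{live at }h\}(1-2\kappa)^{-J}\,\big|\,A_1,\dots,A_k\big]\le(1+8\beta\kappa)^m\le2.
$$

Finally, $\mathbb P_b(T=t)\le(4/C)^{k-t}$. Together with (9), this gives

$$
\sum_{t=1}^k\frac{\mathbb P_b(T=t)}{w_tz_t}\le8\sum_{i\ge0}(16/C)^i\le16.
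$$

In (11), use the denominator $\alpha+\eta$ when $T=0$ and the denominator $\kappa\bar z$ otherwise. Since $\alpha+\eta\ge\bar L/(8m)$ and $C^{-k}/\bar L=C^{m-\tau}$, we obtain

$$
\mathrm{Hel}^2\le\frac{4\beta\eta^2}d\left(\frac{2C^{-k}}{\alpha+\eta}+\frac{32}\kappa\right)
\lesssim\frac{\varepsilon^2}{Cdm}\left(C^{m-\tau}+\frac1{\min\{C,m\}}\right).
$$

By subadditivity, $n$ episodes have $\mathrm{Hel}^2\le1/16$ whenever $n$ is at most a small constant times $Cdm\min\{C^{\tau-m},C,m\}/\varepsilon^2$. This proves the bound for trajectories.

**Information in one transition.** Take $k=1$ and $m=H-1$, so that $z_1=1$ and $w_1=1/2$. After step 1, the policy $b$ plays actions 1 and 2 equally often. The probability of being live with a given type therefore does not depend on $\theta$. Changing $\theta_{h,x}$ affects only the tuples sampled at step $h$.

For one such tuple, (11) holds with $\bar z=\mathbb P_b(\text{type }1\mid\text{live at }h)$. The concentrability calculation gives $\bar z\ge w_1/8=1/16$. Hence

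$$
\mathrm{Hel}^2\le\frac{64\beta\eta^2}{d\kappa}\lesssim\frac{\varepsilon^2}{d\,\Phi(m)},
$$

and subadditivity proves the bound for transitions. ∎

**Remark (Fitted $Q$-iteration).** On these instances, $\max_a\hat f_{h+1}(\cdot,a)$ does not depend on the data. For any loss and fixed tie-breaking rule, the output of fitted $Q$-iteration at step $h$ is thus a function of the step-$h$ tuples alone. Each term of (10) then has the same expectation under both kinds of data. The bound for transitions therefore applies to this algorithm even when it is given trajectories.

**Remark (A known behavior policy).** Let $b$ play action 1 with probability $4/C$ at every type during the first $k$ steps. Then $b$ does not depend on the instance and may be revealed to the learner. The only change in the proof is that the probability in (12) becomes $(4/C)^k$. The lower bounds of Theorem 1 therefore hold for a known behavior policy, with $C/4$ in place of $C$ in the definitions of $\tau$ and $\Phi$.

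## D Technical Results

**Lemma 6.** *Under Assumptions 1 and 2, for each $h$ there is a random variable $\xi_h\ge0$ with $\mathbb E\xi_h\lesssim(\log N)/n$ such that method (2) satisfies (3).*

*Proof.* Write $P$ for $\mathbb E_b$. Let $\mathcal Z$ contain the variables

$$
\tfrac12\,\psi\cdot\big(R_h+\max_af'(S_{h+1},a)-f(S_h,A_h)\big),\qquad \psi\in\Psi_h,\ f\in\mathcal F_h,\ f'\in\mathcal F_{h+1},
$$

together with their squares. This is a fixed set of at most $6N^5$ variables with values in $[-1,1]$. Let $\zeta\ge0$ be the least number such that

$$
|P_nZ-PZ|\le\sqrt{2\zeta PZ^2}+\zeta\qquad\text{for all }Z\in\mathcal Z. \tag{13}
$$

By Bernstein's inequality (Boucheron et al., 2013), each $Z$ satisfies $|P_nZ-PZ|\le\sqrt{2tPZ^2/n}+t/n$ with probability at least $1-2e^{-t}$. Hence $\mathbb P(n\zeta>t)\le12N^5e^{-t}$, and $\mathbb E\zeta\lesssim(\log N)/n$.

Let $Z=Z_{f,\psi}$ be any of the variables in (2). Applying (13) to $Z^2$ and using $Z^4\le Z^2$ gives

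$$
PZ^2\le2P_nZ^2+4\zeta,\qquad P_nZ^2\le\tfrac32PZ^2+2\zeta. \tag{14}
$$

The candidate $f=\mathcal T_h\hat f_{h+1}$ belongs to $\mathcal F_h$. For this candidate, $PZ=0$ for every test, because tests are functions of $\mathcal H_h$. By (13) and (14), $|P_nZ|\le2\sqrt{\zeta P_nZ^2}+4\zeta$, which implies

$$
(P_nZ)^2\le8\zeta\big(P_nZ^2+|P_nZ|\big).
$$

The minimizer $\hat f_h$ must then satisfy this last inequality for every test as well. For $Z=Z_{\hat f_h,\psi}$ we get $|P_nZ|\le\sqrt{8\zeta P_nZ^2}+8\zeta$. Using (13) and (14) again,

$$
|PZ|\le5\sqrt{\zeta PZ^2}+13\zeta.
$$

Since $PZ=\frac12\mathbb E_b[\psi e_h]$ and $PZ^2=\frac14\mathbb E_b[\psi^2(\sigma_h^2+e_h^2)]$, inequality (3) holds with $\xi_h=26\zeta$. ∎

**Lemma 7.** *Consider two models, indexed by 1 and 2, whose types are hidden as in Appendix C. Suppose there are at most $H$ layers, and that the data contain at most $2n$ draws of a typed state from each layer. Suppose also that the laws of the erased data are within $1/4$ in total variation. Fix a layer $h$, let a learner assign an action distribution $p(\cdot\mid\ell)$ to each label $\ell$ of that layer, and put*

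$$
\mathrm{err}(a)=\frac1M\sum_{i=1}^M\big(1-p(a\mid\varphi_h(0,i))\big).
$$

*Then $\mathbb E_1\mathrm{err}(1)+\mathbb E_2\mathrm{err}(2)\ge1/4$, where the expectations include the random bijections.*

*Proof.* Draw $2n$ indices for each layer in advance. The event that some layer has a repeated index has probability at most $2Hn^2/M=1/4$, and it is independent of the types and the erased data. Outside this event, the observed labels in each layer form a uniform sequence of distinct labels, whatever the types are. The laws of the learner's full input are therefore within $1/2$ in total variation.

Let $\tilde p$ be the average of $p(\cdot\mid\ell)$ over the labels of layer $h$ that do not occur in the data. It depends only on the learner's input and random seed. Condition on these and on all the types and indices drawn. At least $M-2n\ge M/2$ pairs $(0,i)$ are unused, and the label of each is uniform among the unseen labels. Thus $\mathbb E_a\mathrm{err}(a)\ge\frac12\mathbb E_a[1-\tilde p(a)]$ for $a=1,2$. Finally,

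$$
\mathbb E_1[1-\tilde p(1)]+\mathbb E_2[1-\tilde p(2)]\ge1-\mathbb E_1\tilde p(1)+\mathbb E_2\tilde p(1)\ge\tfrac12 .
$$

Combining the last two bounds proves the lemma. ∎
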